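\documentclass[secthm,seceqn]{elsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{mathrsfs}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\Q}{{\mathbb{Q}}}
\newcommand{\N}{{\mathbb{N}}}
\newcommand{\god}{G\"odel}
\newcommand{\Meas}{{\mathscr{M}}}
\newcommand{\Tree}{{\mathscr{T}}}
\newcommand{\Sys}{{\mathscr{S}}}

\begin{document}

\begin{frontmatter}

\title{Ruspini Partitions up to a Change of Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Call a finite family of fuzzy sets $f_i:[0,1]\to[0,1]$ \emph{rescalable} if a single order isomorphism $\gamma$ of $[0,1]$, that is, an automorphism of the standard \god{} algebra, turns it into a Ruspini partition: $\sum_i\gamma(f_i(x))=1$ for every $x$. We ask which families are rescalable. We first prove that for three continuous piecewise linear fuzzy sets with rational vertices this problem is $\Sigma^1_1$-complete. Along a suitable line segment of piecewise linear triples the rescalable ones form a non-Borel set, and some rational triple is rescalable, but not by any hyperarithmetical $\gamma$. We then turn to finite samples of points. For rational piecewise linear triples, rescalability on all finite samples is $\Pi^0_1$-complete. By contrast, for continuous fuzzy sets no three of which are positive at the same point, samples of size two determine rescalability, and the rational piecewise linear case is decidable in polynomial time.
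\end{abstract}

\end{frontmatter}

\section{Introduction}\label{s:intro}

All fuzzy sets in this paper are functions from $[0,1]$ to $[0,1]$, and
\[
P=(f_1,\ldots,f_n)
\]
stands for a family of $n\geq 2$ of them. The family is a \emph{Ruspini partition} \cite{ruspini} if $f_1+\cdots+f_n=1$. A \emph{rescaling} is an order isomorphism of $[0,1]$ or, equivalently, an increasing homeomorphism.

\begin{defn}\label{d:resc}
The family $P$ is \emph{rescalable on} $X\subseteq[0,1]$ if there is a rescaling $\gamma$ such that
\begin{equation}\label{eq:main}
\sum_{i=1}^n\gamma(f_i(x))=1
\end{equation}
for all $x\in X$. It is \emph{rescalable} if this holds with $X=[0,1]$, and \emph{finitely rescalable} if it is rescalable on every finite set.
\end{defn}

To see where the notion comes from, suppose an expert draws membership functions for ``cold'', ``mild'', and ``hot'', to be used in \god{} logic \cite{hajek}. In that logic $\wedge$ and $\vee$ are minimum and maximum, $a\to b$ is $1$ if $a\leq b$ and $b$ otherwise, and $\neg a=a\to 0$. The automorphisms of $[0,1]$ under these operations are exactly the rescalings. Hence the numerical scale on which the expert drew the curves is a convention, and the Ruspini condition may fail merely because the convention was badly chosen. One would like to know whether another choice repairs it.

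Codara, D'Antona and Marra \cite{cdm} determined what propositional \god{} logic retains of the Ruspini condition. Their answer, the notion of \emph{weak Ruspini partition}, involves equation (\ref{eq:main}) with a rescaling that may vary from point to point. In particular, every family that is rescalable on singletons is a weak Ruspini partition. An example is $f_1(x)=f_2(x)=(1+x)/4$, which is not rescalable on any two points. Our question is what happens when the quantifiers are exchanged, so that one $\gamma$ must serve for all $x$.

The question is already hard for very simple shapes. Say $P$ is \emph{polygonal} if each $f_i$ is continuous and linear on each of finitely many intervals covering $[0,1]$, and \emph{rational} if moreover the vertices of the graphs are rational points. Say $P$ is \emph{normal} if each $f_i$ attains the value $1$. Theorem \ref{th:main} shows that every $\Sigma^1_1$ subset of Cantor space can be read off from the rescalable members of a line segment of normal polygonal triples. It follows that, for $n\geq3$, rescalability of rational polygonal families is $\Sigma^1_1$-complete, and cannot be characterized by any recursive set of first-order axioms, even with real addition and multiplication at hand.

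Finite rescalability is, up to one elementary condition, what propositional \god{} logic sees when $P$ is sampled at several points (Proposition \ref{p:laws}). For rational polygonal families with $n\geq3$ it is $\Pi^0_1$-complete (Theorem \ref{th:finite}). The number three is optimal in both theorems. Following \cite{cdm}, call $P$ \emph{$2$-overlapping} if no three of its members are positive at the same point. For continuous $2$-overlapping families, Theorem \ref{th:two} reduces rescalability to a condition on pairs of points.

We are not aware of earlier work on this decision problem. The sequel \cite{cdm2} to \cite{cdm} uses {\L}ukasiewicz logic, where the scale is fixed. The closest results belong to additive measurement theory. There, finite data are handled by Scott's cancellation conditions \cite{scott}, which cannot be replaced by finitely many universal axioms \cite{titiev}. For infinite data, Fishburn \cite{fishburn} gives a criterion that does not involve continuity, while Chateauneuf and Wakker \cite{cw} obtain continuous representations under connectedness assumptions on the domain. Our theorem also covers the usual setting of that theory, with a separate scale for each coordinate. In our hard instances (\ref{eq:main}) always has a strictly increasing solution, so the whole difficulty lies in continuity. Nonlinear monotone solutions of particular equations of a similar shape are studied in \cite{shalit,mz}.

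The proofs borrow three ideas. Real functions can be defined by weighted automata \cite{ck,kks}. Diophantine polynomials can be encoded in such automata \cite{ss}, a device used in \cite{kll} to obtain $\Sigma^1_1$-completeness for automatic structures. Analytic sets can be described through uncountable sections, after Mazurkiewicz and Sierpi\'nski \cite[\S29]{kechris}. What we add is a way of expressing all this by the single equation (\ref{eq:main}) along one polygonal curve.

\section{Preliminary Results}\label{s:prelim}

We first relate Definition \ref{d:resc} to \god{} logic. We then record upper bounds on complexity, and set up the notation for measures that the lower bounds require.

\subsection{Ruspini laws}
Consider formulas in variables $X_i^j$, with $1\leq i\leq n$ and $1\leq j\leq m$. The family $P$ \emph{satisfies} such a formula if, for all $x_1,\ldots,x_m\in[0,1]$, the formula has value $1$ under $X_i^j\mapsto f_i(x_j)$. A \emph{Ruspini law} is a formula, for any $m$, satisfied by all Ruspini partitions with $n$ members. We call $P$ \emph{sharp} if $f_i(x)=1$ implies $f_{i'}(x)=0$ for all $i'\neq i$.

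A \emph{comparison map} is a function $\lambda:[0,1]\to[0,1]$ that maps some interval $[0,t]$ order-isomorphically onto $[0,1]$, and equals $1$ on $[t,1]$. We use the following fact from \cite[\S3]{cdm}. For each assignment $\mu$ of finitely many variables there is a formula $\psi_\mu$ that has value $1$ exactly under the assignments $\lambda\circ\mu$, with $\lambda$ a comparison map. It depends only on the relative order of $0$, $1$, and the values of $\mu$.

\begin{prop}\label{p:laws}
A family is finitely rescalable if and only if it is sharp and satisfies all Ruspini laws.
\end{prop}
\begin{pf}
Call $\mu$ \emph{stochastic} if $\sum_i\mu(X_i^j)=1$ for each $j$. The Ruspini laws are the formulas with value $1$ under all stochastic assignments. A finitely rescalable family is clearly sharp, and it satisfies these formulas because rescalings are automorphisms.

Conversely, fix $x_1,\ldots,x_m$. The disjunction of the finitely many formulas $\psi_\mu$ with $\mu$ stochastic is a Ruspini law. Hence $f_i(x_j)=\lambda(\mu(X_i^j))$ for some stochastic $\mu$ and some comparison map $\lambda$. If $f_i(x_j)=1$, sharpness gives $\mu(X_{i'}^j)=0$ for $i'\neq i$, so $\mu(X_i^j)=1$. Thus $\lambda$ is injective on the finite set formed by $0$, $1$, and the values of $\mu$. Its inverse extends by linear interpolation to the required rescaling.
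\end{pf}

\subsection{Upper bounds}\label{ss:upper}
For the arithmetical and analytical hierarchies see \cite{rogers}. Completeness refers to computable many-one reductions. As an oracle, a continuous function is given by rational approximations to its values at rational points.

A set $A\subseteq\{0,1\}^\N$ is $\Sigma^1_1$ exactly when it is the \emph{projection} of a computable tree $\Tree$ on $\{0,1\}\times\N$, meaning that $\alpha\in A$ if and only if $(\alpha,\beta)$ is an infinite branch of $\Tree$ for some $\beta$. The codes of trees on $\N$ having an infinite branch form a $\Sigma^1_1$ set that is not Borel \cite[\S27]{kechris}. By a theorem of Kleene, some computable tree on $\N$ has infinite branches, but no hyperarithmetical one \cite[Ch.~16]{rogers}.

We also use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{mat}: every recursively enumerable relation on $\N$ is a projection of the set of zeros in $\N^k$ of an integer polynomial. In particular, having no such zero is a $\Pi^0_1$-complete property of polynomials. Finally, the first-order theory of the real field is decidable \cite{tarski}.

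Given families $P_0,P_1$ of the same size and $\theta\in[0,1]$, we write
\[
P_\theta=(1-\theta)P_0+\theta P_1 .
\]

\begin{prop}\label{p:upper}
For rational polygonal families, finite rescalability is $\Pi^0_1$ and rescalability is $\Sigma^1_1$. For polygonal $P_0,P_1$, the set of $\theta$ such that $P_\theta$ is rescalable is analytic.
\end{prop}
\begin{pf}
Rescalability on $\{x_1,\ldots,x_m\}$ says that there are reals $y_{ij}$ with $\sum_iy_{ij}=1$ that compare with each other, and with $0$ and $1$, as the $f_i(x_j)$ do. For each $m$, the assertion that this holds for all $x_1,\ldots,x_m$ is a sentence about the real field, and so is decidable. For the other claims, code $\gamma$ by its values on the rationals. Being the code of a rescaling is an arithmetical condition. So is (\ref{eq:main}), which by continuity need only be checked at rational $x$.
\end{pf}

\subsection{Linear systems and measures}\label{ss:meas}
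For a function $u$ on $[0,1]$ and $0\leq a<a+s\leq1$, put
\[
(R_{a,s}u)(t)=u(a+st)-u(a),\qquad t\in[0,1].
\]

\begin{defn}
A \emph{system} is a finite nonempty list of homogeneous linear equations, with rational coefficients, among terms $R_{a,s}u$. Here $u$ ranges over finitely many unknowns, $s>0$ is rational, and $a$ is an affine function of a parameter $\theta\in[0,1]$, with rational coefficients and $0\leq a\leq1-s$. A \emph{solution at $\theta$} assigns to each unknown a strictly increasing function $[0,1]\to\R$ vanishing at $0$, so that the equations hold for all $t$. If the functions take values in a totally ordered $\Q$-vector space $V$ instead, we speak of a \emph{$V$-solution}.
\end{defn}

Note that $u=R_{0,1}u$ is itself a term. A \emph{signed unknown} abbreviates the difference of two unknowns that are used for nothing else.

Fix a base $b\geq3$. Let $\Omega$ be the set of points of $[0,1]$ that are not of the form $i/b^j$. Each has a unique expansion in base $b$. For a word $w$ in the digits $0,\ldots,b-1$, let $I_w$ be the set of points of $\Omega$ whose expansion begins with $w$. Let $\Meas$ be the Banach space of finite signed Borel measures on $[0,1]$ concentrated on $\Omega$, with the total variation norm. The atomless measures form a closed subspace.

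We identify $\mu\in\Meas$ with the function $t\mapsto\mu([0,t])$. This function is continuous if and only if $\mu$ is atomless, and strictly increasing if and only if $\mu$ is nonnegative and charges every nondegenerate interval. In a continuous solution, therefore, all unknowns and signed unknowns are atomless members of $\Meas$. Conversely, any $\mu\in\Meas$ can be assigned to a signed unknown: add Lebesgue measure to its positive and negative parts. The two resulting functions are continuous if $\mu$ is atomless.

For a digit $d$, let $S_d=R_{d/b,1/b}$, and let $T_d$ be the push-forward of measures along $t\mapsto(d+t)/b$. Both act on $\Meas$ and preserve atomlessness. We have
\[
S_dT_d\mu=\mu,\qquad S_dT_{d'}\mu=0\ \ (d\neq d'),\qquad \sum_d\|S_d\mu\|=\|\mu\|.
\]
For $w=d_1\cdots d_j$ put $S_w=S_{d_j}\cdots S_{d_1}$ and $T_w=T_{d_1}\cdots T_{d_j}$. Then $S_w\mu$ has total mass $\mu(I_w)$.

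\subsection{Rational series}\label{ss:series}
A \emph{rational series} is a function on words of the form
\[
g(w)=\eta\cdot M_w\xi,\qquad M_{d_1\cdots d_j}=M_{d_j}\cdots M_{d_1},
\]
with $\xi,\eta$ integer vectors and $M_0,\ldots,M_{b-1}$ square integer matrices. Its \emph{zero set} is
\[
Z(g)=\Omega\setminus\bigcup\{I_w \mid g(w)\neq0\}.
\]

Our series arise as follows. A machine with finitely many integer registers reads a word. For each digit it pays a \emph{penalty}, given by an integer polynomial in the registers, and then applies an integer affine map to the registers. Both the polynomial and the map depend only on the digit. Then the total penalty is a rational series. Indeed, list all monomials in the registers up to the largest degree of a penalty, together with the total paid so far. Each digit acts linearly on this list.

\section{Rescaling Three Fuzzy Sets}\label{s:main}

We begin by showing that (\ref{eq:main}) can express any system. The obstacle is that the range of a continuous family is connected. Segments that encode the individual equations must be joined by further segments, and these must impose no new constraint. We arrange for the joining path to run, in its third coordinate, through an interval on which it merely defines $\gamma$.

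\begin{lem}\label{l:curve}
From a system $\Sys$ one can compute rational polygonal triples $P_0,P_1$ such that, for each $\theta\in[0,1]$, the triple $P_\theta=(f_1,f_2,f_3)$ is normal and has the following properties.
\begin{enumerate}
\item[\textup{(}i\textup{)}] If $\Sys$ has a solution at $\theta$, then some strictly increasing $\gamma:[0,1]\to[0,1]$ fixing $0$ and $1$ satisfies \textup{(\ref{eq:main})} for all $x$. If the solution is continuous, $\gamma$ can be taken to be a rescaling.
\item[\textup{(}ii\textup{)}] If $\gamma_1,\gamma_2,\gamma_3:[0,1]\to V$ are strictly increasing and $\sum_i\gamma_i\circ f_i$ is constant, then $\Sys$ has a $V$-solution at $\theta$ consisting of functions $R_{c,c'}\gamma_1$ with $c,c'$ rational.
\end{enumerate}
\end{lem}
\begin{pf}
\emph{Step 1: simple equations.} Clear denominators, move negative terms across, and add one unknown to both sides. Each equation now equates two nonempty sums of terms. Introduce a new unknown for each term and each partial sum. Every equation then has one of the forms
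\[
u=R_{a,s}v,\qquad w=u+v .
\]
Sums and the operators $R_{a,s}$ preserve strict monotonicity and continuity. So solutions of the old system extend to the new one, continuous solutions extend continuously, and $V$-solutions of the new system restrict to the old one.

\emph{Step 2: one unknown function.} Give each unknown $u$ a label $p_u$, and each equation $w=u+v$ a label $q$, using the odd integers $1,3,\ldots,N-1$ once each. For a function $h$ on $[0,N]$ write
\[
h_p^+(t)=h(p+t)-h(p),\qquad h_p^-(t)=h(p)-h(p-t).
\]
We impose the following conditions, for $t\in[0,1]$.
\begin{itemize}
\item For each unknown $u$: $\ h^+_{p_u}(t)=h^-_{p_u}(t)$.
\item For each equation $u=R_{a,s}v$: $\ h^+_{p_v+a}(st)=h^-_{p_u}(t)$.
\item For each equation $w=u+v$, with label $q$:
\[
h^+_q(t)=h^-_{p_u}(t),\qquad h^+_{p_v}(t)=h^-_q(t),\qquad h^+_{p_w}(t)=h^-_q(t)+h^+_q(t).
\]
\end{itemize}
If a strictly increasing $h:[0,N]\to V$ satisfies them, then the functions $u=h^+_{p_u}$ form a $V$-solution. Conversely, given a solution, prescribe $h(0)=0$, $h^\pm_{p_u}=u$ for each unknown, and $h_q^+=u$, $h_q^-=v$ for each equation $w=u+v$. This defines a strictly increasing $h$ that satisfies the conditions, and is continuous if the solution is.

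The conditions can be listed as
\begin{equation}\label{eq:cond}
h^+_{p_j}(s_jt)=h^-_{q_j}(t)+h^+_{q_j}(\varepsilon_jt),\qquad j=1,\ldots,J,
\end{equation}
where $\varepsilon_j\in\{0,1\}$, $1\leq q_j\leq N-1$, and $0\leq p_j<p_j+s_j\leq N$. Only the $p_j$ depend on $\theta$.

\emph{Step 3: the curve.} Put $L=JN$, $K=4L$, and
\[
y_j=L+(j-1)N+p_j,\qquad z_j=L+(j-1)N+q_j .
\]
Let $\Pi$ be the plane polygonal path with successive vertices
\[
(L,L),\ (y_1,z_1),\ (y_1,z_1+1),\ \ldots,\ (y_J,z_J),\ (y_J,z_J+1),\ (2L,2L).
\]
Both coordinates are nondecreasing along $\Pi$. Hence $(y,z)\mapsto y+z$ is a homeomorphism from $\Pi$ onto $[2L,K]$. Let $\Gamma\subseteq[-K,2K]^3$ consist of the following points.
\begin{enumerate}
\item[(\textit{a})] $(t,-t,0)$ and $(K+t,-K,-t)$ for $0\leq t\leq K$, with their coordinates permuted in all ways.
\item[(\textit{b})] $(t,N,-t-N)$ for $0\leq t\leq 2L-N$, and $(t,L,-t-L)$ for $0\leq t\leq L$.
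\item[(\textit{c})] $(y,z,-y-z)$ for $(y,z)\in\Pi$.
\item[(\textit{d})] $(y_j+s_jt,\ z_j-t,\ -y_j-z_j-\varepsilon_jt)$ for $0\leq t\leq1$ and $1\leq j\leq J$.
\end{enumerate}
Parts (\textit{b})--(\textit{d}) lie in $[-K,K]^3$. Part (\textit{a}) is connected and contains the origin. The segments in (\textit{b}) start on (\textit{a}), the path (\textit{c}) starts where the second of them ends, and each segment in (\textit{d}) starts at a vertex of (\textit{c}). These incidences hold for every $\theta$. Walking through all the segments, with backtracking, we obtain points $v_0,\ldots,v_m$, each a rational affine function of $\theta$, such that $\Gamma$ is the union of the segments $[v_{i-1},v_i]$.

Let $P_\theta$ take the value $(v_i+(K,K,K))/(3K)$ at $i/m$, and be linear in between. It depends affinely on $\theta$. It is normal because $\Gamma$ contains $(2K,-K,-K)$ and its permutations.

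\emph{Proof of} (\textit{ii}). Put $G_i(y)=\gamma_i((y+K)/(3K))-\gamma_i(1/3)$. Then $G_1(y)+G_2(y')+G_3(y'')=0$ for $(y,y',y'')\in\Gamma$. By (\textit{a}), $G_i(t)=-G_{i'}(-t)$ for $i\neq i'$ and $|t|\leq K$. So on $[-K,K]$ the three functions coincide with one odd function $G$. By (\textit{b}),
\begin{equation}\label{eq:period}
G(t+N)=G(t)+G(N),\qquad 0\leq t\leq 2L-N .
\end{equation}
By (\textit{c}), $G(y_j+z_j+\varepsilon_jt)=G(y_j)+G(z_j+\varepsilon_jt)$ for $t\in[0,1]$. Given this, the equation on the $j$th segment in (\textit{d}) is equivalent to
\begin{equation}\label{eq:gadget}
G(y_j+s_jt)-G(y_j)=G(z_j+\varepsilon_jt)-G(z_j-t).
\end{equation}
By (\ref{eq:period}), this is exactly (\ref{eq:cond}) for the restriction $h$ of $G$ to $[0,N]$. Step 2 yields a $V$-solution of the stated form.

\emph{Proof of} (\textit{i}). Take $h$ from Step 2, and extend it to $G$ on $[0,2L]$ by (\ref{eq:period}). Extend $G$ to $[2L,K]$ by
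\[
G(y+z)=G(y)+G(z),\qquad (y,z)\in\Pi .
\]
This is consistent at $2L$ because $N$ divides $L$. It is strictly increasing because, when $y+z$ increases along $\Pi$, one coordinate increases and the other does not decrease. Finally put $G(-t)=-G(t)$ and $G(K+t)=G(K)+G(t)$ for $0\leq t\leq K$. Then $G$ is strictly increasing on $[-K,2K]$, and continuous if $h$ is.

The values of $G$ at the three coordinates sum to zero on (\textit{a}), (\textit{b}), and (\textit{c}) by construction. They do so on (\textit{d}) because (\ref{eq:cond}) gives (\ref{eq:gadget}). Hence
\[
\gamma\Bigl(\frac{y+K}{3K}\Bigr)=\frac{G(y)+G(K)}{3G(K)}
\]
defines the required function.
\end{pf}

The unknowns of a system charge every interval. Nevertheless, a signed unknown can be forced to be a nonzero nonnegative measure living on a thin set.

\begin{lem}\label{l:support}
For each rational series $g\geq0$ there is a system $\Sys_g$, not involving $\theta$, with a signed unknown $\rho$ such that the following hold.
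\begin{enumerate}
\item[\textup{(}i\textup{)}] In every continuous solution, $\rho$ is a nonzero nonnegative measure concentrated on $Z(g)$.
\item[\textup{(}ii\textup{)}] Every nonzero nonnegative measure in $\Meas$ concentrated on $Z(g)$ is the value of $\rho$ in some solution. If the measure is atomless, the solution can be taken continuous.
\end{enumerate}
\end{lem}
\begin{pf}
Write $g(w)=\eta\cdot M_w\xi$. Choose a rational $\delta>0$ such that every $\delta M_d$ has $\ell^1$ operator norm less than $1$. We use unknowns $\kappa,\pi$, signed unknowns $\rho,\sigma,\tau$, and a vector $\nu$ of signed unknowns. The equations are
\begin{gather}
S_d\kappa=\tfrac1{2b}(\kappa+\rho)\quad\text{for all } d,\label{eq:nonzero}\\
S_0\sigma=\tfrac12\sigma,\quad S_0\tau=\tfrac14\tau,\quad S_d\sigma=\rho,\ \ S_d\tau=\kappa\ \ (d\neq0),\quad \pi=\sigma+\tau,\label{eq:nonneg}\\
\nu=\xi\rho+\delta\sum_dM_dS_d\nu,\qquad \eta\cdot\nu=0 .\label{eq:supp}
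\end{gather}
On vectors of measures, with norm $\sum_i\|\nu_i\|$, the operator $\delta\sum_dM_dS_d$ has norm less than $1$. So, for each $\rho\in\Meas$, exactly one vector of measures in $\Meas$ satisfies the first equation in (\ref{eq:supp}), namely $\nu=\sum_w\delta^{|w|}(M_w\xi)S_w\rho$. For this vector,
\begin{equation}\label{eq:series}
\eta\cdot\nu=\sum_w\delta^{|w|}g(w)S_w\rho .
\end{equation}

(\textit{i}) Summing total masses in (\ref{eq:nonzero}) over $d$ gives $\rho(\Omega)=\kappa(\Omega)>0$. By (\ref{eq:nonneg}),
\[
\rho+2^{-j}\kappa=2^jS_1S_0^j\pi
\]
is a nonnegative measure for every $j$. Letting $j\to\infty$ shows that $\rho$ is nonnegative. Taking total masses in (\ref{eq:series}) now gives $\rho(I_w)=0$ whenever $g(w)>0$.

(\textit{ii}) Given $\rho$, define $\nu$ as above, and set
\[
\kappa=\sum_{|w|\geq1}(2b)^{-|w|}T_w\rho,\quad
\sigma=\sum_{j\geq0}\sum_{d\neq0}2^{-j}T_0^jT_d\rho,\quad
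\tau=\sum_{j\geq0}\sum_{d\neq0}4^{-j}T_0^jT_d\kappa,
\]
and $\pi=\sigma+\tau$. The series converge in $\Meas$, and applying $S_d$ termwise gives (\ref{eq:nonzero}) and (\ref{eq:nonneg}). Every term of (\ref{eq:series}) vanishes, so (\ref{eq:supp}) holds. The measures $\kappa,\sigma,\tau$ are nonnegative. Since $\rho\neq0$, the measure $\kappa$ charges every interval, and therefore so do $\tau$ and $\pi$. If $\rho$ is atomless, all these measures are atomless.
\end{pf}

Next we encode a tree in two zero sets. For a binary sequence $\alpha=\alpha_1\alpha_2\cdots$ put
\[
a(\alpha)=\sum_{j\geq1}\alpha_jb^{-j},\qquad \theta(\alpha)=(b-1)\,a(\alpha).
\]
Since $b\geq3$, the map $\alpha\mapsto\theta(\alpha)$ embeds Cantor space continuously in $[0,1]$.

\begin{lem}\label{l:tree}
Let $A$ be the projection of a computable tree $\Tree$. There are a base $b\geq3$ and rational series $g,g'\geq0$, with $Z(g')\subseteq(0,\frac{b-2}{b-1})$, such that for each $\alpha$ the set
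\[
Y_\alpha=\{y\in Z(g')\mid y+a(\alpha)\in Z(g)\}
\]
is nonempty and has the following properties.
\begin{enumerate}
\item[\textup{(}i\textup{)}] If $\alpha\in A$, some atomless probability measure is concentrated on $Y_\alpha$.
\item[\textup{(}ii\textup{)}] If a nonzero nonnegative atomless $\mu\in\Meas$ is concentrated on $Y_\alpha$, then its distribution function computes a $\beta$ such that $(\alpha,\beta)$ is a branch of $\Tree$. In particular, $\alpha\in A$.
\end{enumerate}
\end{lem}
\begin{pf}
Code the finite sequences over $\{0,1\}\times\N$ computably by natural numbers, giving the empty sequence the code $0$. Code a binary word $c_1\cdots c_j$ by the integer with binary numeral $1c_1\cdots c_j$. Consider the following decidable relation among $r_0,r_1,e'$:
\begin{quote}
$r_0$ and $r_1$ code nodes of $\Tree$, the second is an immediate successor of the first, and $e'$ codes a binary word having the binary component of the first as a prefix.
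\end{quote}
Choose an integer polynomial $p(r_0,\ldots,r_k,e')$, with $k\geq2$, such that the relation holds if and only if $p=0$ for some $r_2,\ldots,r_k\in\N$. Put $b=2k+7$.

Let $g'(w)$ count the digits of $w$ outside $\{2,4,\ldots,b-3\}$. Then $Z(g')\subseteq[\frac2{b-1},\frac{b-3}{b-1}]$. Let $g$ be the total penalty of the following machine. Its registers are $r_0,\ldots,r_k$, initially $0$, and $e,e'$, initially $1$. The digits $0$, $1$, $b-1$ cost $1$ and change nothing. Any other digit is $2d+c$, with $c\in\{0,1\}$ and an \emph{instruction} $d\in\{1,\ldots,k+2\}$.
\begin{itemize}
\item If $d\leq k$, the penalty is $r_{d+1}+\cdots+r_k$. Then $r_d$ is increased by $1$, and $e$ becomes $2e+c$.
\item If $d>k$, the instruction is a \emph{test}, and the penalty is $p(r_0,\ldots,r_k,e')^2$. Then $(r_0,\ldots,r_k)$ becomes $(r_1,0,\ldots,0)$, and both $e$ and $e'$ become $2e+c$.
\end{itemize}
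By Subsection \ref{ss:series}, $g$ and $g'$ are rational series, and they are nonnegative.

A point $y\in Z(g')$ has digits $2d_1,2d_2,\ldots$ for an arbitrary sequence of instructions $(d_j)$. No carries occur in forming $y+a(\alpha)$, which lies in $\Omega$ and has digits $2d_j+\alpha_j$. Thus $Y_\alpha$ corresponds to the sequences $(d_j)$ for which the machine reads these digits without penalty. Call them \emph{runs}. The constant sequence $1,1,\ldots$ is a run, so $Y_\alpha\neq\emptyset$.

A maximal block of non-test instructions is free of penalty if and only if it is nondecreasing. Hence runs with finitely many tests are eventually constant, and there are only countably many of them. Now take a run with infinitely many tests. By induction, when the $i$th test is read, $r_0$ codes a node of $\Tree$ of length $i-1$, and $r_1$ codes an immediate successor of it. The register $e'$ always codes a prefix of $\alpha$, so the binary component of the former node is a prefix of $\alpha$. These nodes therefore form a branch $(\alpha,\beta)$. We can compute $\beta$ from the run, since $r_1$ counts the occurrences of the instruction $1$ in the current block.

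(\textit{i}) Let $(\alpha,\beta)$ be a branch. We build a run block by block. After $i-1$ tests, $r_0$ codes the node of length $i-1$ on the branch, and $e'$ codes a prefix of $\alpha$ of length at least $i-1$. Let $r_1$ be the code of the next node, and choose $r_2,\ldots,r_k$ with $p=0$. Load these values by a nondecreasing block, which leaves $r_0$ and $e'$ unchanged, and then perform a test. The two test instructions have the same effect. Choosing between them by independent fair coin tosses gives an atomless probability measure on $Y_\alpha$.

(\textit{ii}) Call $d_1,\ldots,d_j$ \emph{good} if $\mu(I_w)>0$ for $w=(2d_1)\cdots(2d_j)$. The good sequences can be enumerated from the distribution function of $\mu$. The empty sequence is good, and every good sequence begins some run. As $\mu$ is atomless, almost every run has infinitely many tests, so every good sequence has a good extension with more tests. Searching repeatedly for such extensions computes a run with infinitely many tests, and hence $\beta$.
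\end{pf}

The three lemmas combine into the first of our main results.

\begin{thm}\label{th:main}
Let $A\subseteq\{0,1\}^\N$ be the projection of a computable tree $\Tree$. There are a base $b\geq3$ and rational polygonal triples $P_0,P_1$ such that, for every $\alpha\in\{0,1\}^\N$, the following are equivalent for $P_{\theta(\alpha)}=(f_1,f_2,f_3)$.
\begin{enumerate}
\item[\textup{(}i\textup{)}] $\alpha\in A$.
\item[\textup{(}ii\textup{)}] $P_{\theta(\alpha)}$ is rescalable.
\item[\textup{(}iii\textup{)}] There are continuous strictly increasing $\gamma_1,\gamma_2,\gamma_3:[0,1]\to\R$ such that $\sum_i\gamma_i\circ f_i$ is constant.
\end{enumerate}
Moreover, every rescaling witnessing \textup{(}ii\textup{)} computes a $\beta$ such that $(\alpha,\beta)$ is a branch of $\Tree$. For every $\alpha$, whether in $A$ or not, $P_{\theta(\alpha)}$ is normal and \textup{(\ref{eq:main})} has a strictly increasing solution fixing $0$ and $1$. In particular, $P_{\theta(\alpha)}$ is finitely rescalable.
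\end{thm}
\begin{pf}
Take $b,g,g'$ from Lemma \ref{l:tree}, and put $s=\frac{b-2}{b-1}$. Let $\Sys$ consist of disjoint copies of $\Sys_g$ and $\Sys_{g'}$, with distinguished signed unknowns $\rho$ and $\rho'$, together with the equation
\begin{equation}\label{eq:shift}
R_{\theta/(b-1),\,s}\,\rho=R_{0,s}\,\rho' .
\end{equation}
At $\theta=\theta(\alpha)$, equation (\ref{eq:shift}) says of two measures in $\Meas$ that $\rho(B+a(\alpha))=\rho'(B)$ for all Borel sets $B\subseteq(0,s]$. Let $P_0,P_1$ be given by Lemma \ref{l:curve}.

(\textit{i}) $\Rightarrow$ (\textit{ii}). Let $\rho'$ be an atomless probability measure on $Y_\alpha$, and $\rho$ its translate by $a(\alpha)$. They are concentrated on $Z(g')$ and $Z(g)$, respectively, and satisfy (\ref{eq:shift}). By Lemma \ref{l:support}(\textit{ii}) they extend to a continuous solution of $\Sys$ at $\theta(\alpha)$. Apply Lemma \ref{l:curve}(\textit{i}).

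(\textit{ii}) $\Rightarrow$ (\textit{iii}). Take $\gamma_1=\gamma_2=\gamma_3=\gamma$.

(\textit{iii}) $\Rightarrow$ (\textit{i}). Lemma \ref{l:curve}(\textit{ii}) gives a continuous solution of $\Sys$ at $\theta(\alpha)$, computable from $\gamma_1$. By Lemma \ref{l:support}(\textit{i}), $\rho$ and $\rho'$ are nonzero nonnegative atomless measures concentrated on $Z(g)$ and $Z(g')$. The set $B=Z(g')\setminus Y_\alpha$ lies in $(0,s]$, and $B+a(\alpha)$ misses $Z(g)$. So $\rho'(B)=0$ by (\ref{eq:shift}), and $\rho'$ is concentrated on $Y_\alpha$. Lemma \ref{l:tree}(\textit{ii}) gives $\alpha\in A$, together with the claim about $\beta$.

For arbitrary $\alpha$, repeat the proof of (\textit{i}) $\Rightarrow$ (\textit{ii}) with $\rho'$ a point mass in the nonempty set $Y_\alpha$. We obtain a strictly increasing $\gamma$ that fixes $0$ and $1$ and satisfies (\ref{eq:main}). On any finite set it agrees with a rescaling.
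\end{pf}

A single choice of $A$ settles the complexity of our question.

\begin{cor}\label{c:complete}
There are rational polygonal triples $P_0,P_1$ such that
\[
U=\{\theta\in[0,1]\mid P_\theta\text{ is rescalable}\}
\]
is analytic and not Borel, and $U\cap\Q$ is $\Sigma^1_1$-complete. Hence, for each $n\geq3$, rescalability of rational polygonal families is $\Sigma^1_1$-complete. Hardness already holds for finitely rescalable families whose number of linear pieces is bounded by an absolute constant.
\end{cor}
\begin{pf}
Let $H\subseteq\N$ be $\Sigma^1_1$-complete. Let $A$ consist of the sequences $0\alpha$, where $\alpha$ codes a tree on $\N$ with an infinite branch, and of the sequences $1^{j+1}000\cdots$ with $j\in H$. This set is $\Sigma^1_1$ and not Borel. By Theorem \ref{th:main} it is the preimage of $U$ under a continuous map, so $U$ is not Borel. Also, $j\in H$ if and only if $1-b^{-j-1}\in U$. The upper bounds are in Proposition \ref{p:upper}. For $n>3$, append zero functions.
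\end{pf}

Even when a change of scale exists, it may be impossible to describe.

\begin{cor}\label{c:hyp}
Some normal rational polygonal triple is rescalable, but not by any hyperarithmetical rescaling, and in particular not by any computable one.
\end{cor}
\begin{pf}
Let $\Tree$ consist of the nodes whose second component lies in Kleene's tree from Subsection \ref{ss:upper}. Apply Theorem \ref{th:main} with $\alpha=000\cdots$. Then $P_0$ is rescalable, and each witness computes a branch of Kleene's tree.
\end{pf}

Nor can the rescalable families be axiomatized effectively.

\begin{cor}\label{c:axioms}
Let $n\geq3$. No hyperarithmetical set of first-order sentences about $(\R,+,\cdot,<,f_1,\ldots,f_n)$ has as its rational polygonal models exactly the rescalable ones. \textup{(}Here each $f_i$ is extended by $0$ outside $[0,1]$.\textup{)}
\end{cor}
\begin{pf}
Truth of such a sentence in a rational polygonal family is decidable. Satisfying all members of a hyperarithmetical set is therefore a hyperarithmetical property, and cannot be $\Sigma^1_1$-complete.
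\end{pf}

The corollary applies in particular to theories in first-order \god, {\L}ukasiewicz, or product logic with the $f_i$ as predicates, since their standard truth conditions are definable in this structure.

\section{Finite Samples, and $2$-overlapping Families}\label{s:two}

The hard instances of Section \ref{s:main} satisfy every Ruspini law. We now consider the laws themselves. With three overlapping fuzzy sets, Lemma \ref{l:curve} shows that one cannot even decide whether they all hold.

\begin{thm}\label{th:finite}
From an integer polynomial $p$ in $k\geq2$ variables one can compute a normal rational polygonal triple $P$ for which the following are equivalent.
\begin{enumerate}
\item[\textup{(}i\textup{)}] $p$ has no zero in $\N^k$.
\item[\textup{(}ii\textup{)}] $P$ is rescalable.
\item[\textup{(}iii\textup{)}] $P$ is finitely rescalable.
\end{enumerate}
Hence, for each $n\geq3$, finite rescalability of rational polygonal families is $\Pi^0_1$-complete.
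\end{thm}
\begin{pf}
Put $b=k+1$. For $r\in\N^k$ let $\xi(r)$ be the vector of monomials in $r$ of degree at most $2\deg p$, and write $p(r)^2=\eta\cdot\xi(r)$. For $1\leq d\leq k$, let $M_d$ be the integer matrix that acts on $\xi(r)$ by increasing $r_d$ by $1$. Take unknowns $\kappa,\pi$, a vector $\nu$ of signed unknowns, and the equations
\[
S_0\nu=\xi(0)\kappa,\qquad S_d\nu=b^{-1}M_d\nu\ \ (1\leq d\leq k),\qquad \pi=\eta\cdot\nu .
\]
Let $P=P_0$ be the triple given by Lemma \ref{l:curve}. Below, $w$ ranges over words in the digits $1,\ldots,k$, and $r(w)\in\N^k$ counts the occurrences of each digit.

(\textit{i}) $\Rightarrow$ (\textit{ii}). Let $\kappa$ be Lebesgue measure, and put
\[
\nu=\sum_wb^{-|w|}\xi(r(w))\,T_wT_0\kappa,\qquad \pi=\eta\cdot\nu .
\]
The series converges in norm because $k<b$ and $\xi$ grows polynomially. Applying $S_d$ termwise verifies the equations. The measure $\pi$ is nonnegative and has positive density on each $I_{w0}$, and the union of these sets is dense. We thus have a continuous solution, and Lemma \ref{l:curve}(\textit{i}) applies.

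(\textit{ii}) $\Rightarrow$ (\textit{iii}) is clear.

(\textit{iii}) $\Rightarrow$ (\textit{i}). For each finite $X\subseteq[0,1]$ choose a rescaling $\gamma_X$ that works on $X$. Take an ultrafilter on these sets containing $\{X\mid x\in X\}$ for every $x$, and let $V$ be the corresponding ultrapower of $\R$. The $\gamma_X$ induce a strictly increasing $\gamma:[0,1]\to V$ satisfying (\ref{eq:main}) for all $x$. By Lemma \ref{l:curve}(\textit{ii}) there is a $V$-solution. The equations give
\[
S_0S_w\pi=b^{-|w|}p(r(w))^2\kappa .
\]
The left side is strictly increasing, so $p(r(w))\neq0$ for all $w$.

The last assertion follows from Subsection \ref{ss:upper}, after appending zero functions if $n>3$.
\end{pf}

Sharpness and the satisfaction of a given formula are decidable for rational polygonal families. Thus, for $n\geq3$, no finite set of laws can replace the full set in Proposition \ref{p:laws}. For continuous $2$-overlapping families, on the other hand, one law is enough, and it even yields a single rescaling.

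As in \cite{cdm}, write $\varphi\triangleleft\psi$ for $(\psi\to\varphi)\to\psi$. This has value $1$ exactly when the value of $\varphi$ is smaller than that of $\psi$, or both are $1$.

\begin{defn}
For $j=1,2$ put $A_j=\bigvee_iX_i^j$ and $B_j=\bigvee_{i<i'}(X_i^j\wedge X_{i'}^j)$. The \emph{two-point axiom} $\omega_n$ is
\[
(A_1\vee\neg\neg B_1)\wedge\bigl((B_2\to B_1)\vee(A_2\triangleleft A_1)\bigr)\wedge\bigl((A_1\to A_2)\vee(B_1\triangleleft B_2)\bigr).
\]
\end{defn}

Let $s(x)$ and $r(x)$ be the largest and the second largest of $f_1(x),\ldots,f_n(x)$, counted with multiplicity. These are the values of $A_j$ and $B_j$ when $x_j=x$.

\begin{lem}\label{l:two}
$P$ is sharp and satisfies $\omega_n$ if and only if, for all $x,y\in[0,1]$,
\begin{equation}\label{eq:two}
r(x)=0\iff s(x)=1,\qquad r(x)<r(y)\iff s(y)<s(x).
\end{equation}
\end{lem}
\begin{pf}
Sharpness says that $s(x)=1$ implies $r(x)=0$, and the first conjunct of $\omega_n$ gives the converse. The second conjunct says that $r(x)<r(y)$ implies $s(y)<s(x)$ or $s(y)=s(x)=1$. The third says that $s(y)<s(x)$ implies $r(x)<r(y)$ or $r(x)=r(y)=1$. In both cases sharpness excludes the last alternative.
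\end{pf}

\begin{thm}\label{th:two}
For a continuous $2$-overlapping family $P$ the following are equivalent.
\begin{enumerate}
\item[\textup{(}i\textup{)}] $P$ is rescalable.
\item[\textup{(}ii\textup{)}] $P$ is rescalable on every set of two points.
\item[\textup{(}iii\textup{)}] $P$ is sharp and satisfies $\omega_n$.
\end{enumerate}
Moreover, if $P$ is also rational polygonal, these conditions can be decided in polynomial time, and when they hold the rescaling can be taken rational polygonal.
\end{thm}
\begin{pf}
For $2$-overlapping $P$, equation (\ref{eq:main}) reads $\gamma(r(x))+\gamma(s(x))=1$.

(\textit{i}) $\Rightarrow$ (\textit{ii}) is clear.

(\textit{ii}) $\Rightarrow$ (\textit{iii}). Comparing the equations at $x$ and $y$ gives (\ref{eq:two}). Apply Lemma \ref{l:two}.

(\textit{iii}) $\Rightarrow$ (\textit{i}). We follow the idea behind Trillas' representation of strong negations \cite{trillas}. By continuity, the ranges of $r$ and $s$ are intervals $[r_0,r_1]$ and $[s_1,s_0]$. By (\ref{eq:two}), $s=\phi\circ r$ for a strictly decreasing bijection $\phi$ between them. We have $r_1\leq\phi(r_1)=s_1$, and $r_0=0$ if and only if $s_0=1$. The first part of (\ref{eq:two}) also gives $r_1<1$ and $s_1>0$, so $e=(r_1+s_1)/2$ lies in $(0,1)$.

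Extend $\phi$ linearly so that it maps $[0,r_0]$ onto $[s_0,1]$ and $[r_1,e]$ onto $[e,s_1]$. In each case one interval is degenerate exactly when the other is. We obtain a decreasing homeomorphism $\phi:[0,e]\to[e,1]$. The formulas
\[
\gamma(t)=\frac t{2e},\qquad \gamma(\phi(t))=1-\frac t{2e}\qquad(0\leq t\leq e)
\]
define a rescaling with $\gamma\circ r+\gamma\circ s=1$.

If $P$ is rational polygonal, then so are $r$ and $s$, and hence $\phi$ and $\gamma$. The functions $r$ and $s$ have polynomially many linear pieces, which can be computed in polynomial time. For each pair of pieces, the failure of (\ref{eq:two}) is a Boolean combination of a bounded number of linear inequalities in $x$ and $y$. This can be tested in polynomial time.
\end{pf}

\begin{thebibliography}{20}

\bibitem{ruspini}
E.~Ruspini, A new approach to clustering, Information and Control 15 (1969) 22--32.

\bibitem{hajek}
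P.~H\'ajek, Metamathematics of Fuzzy Logic, Kluwer, Dordrecht, 1998.

\bibitem{cdm}
P.~Codara, O.~M. D'Antona, V.~Marra, An analysis of Ruspini partitions in G\"odel logic, arXiv:1401.5261.

\bibitem{cdm2}
P.~Codara, O.~M. D'Antona, V.~Marra, The logical content of triangular bases of fuzzy sets in {\L}ukasiewicz infinite-valued logic, arXiv:1210.8302.

\bibitem{scott}
D.~Scott, Measurement structures and linear inequalities, J. Math. Psych. 1 (1964) 233--247.

\bibitem{titiev}
R.~J. Titiev, Measurement structures in classes that are not universally axiomatizable, J. Math. Psych. 9 (1972) 200--205.

\bibitem{fishburn}
P.~C. Fishburn, A general axiomatization of additive measurement with applications, Naval Res. Logist. 39 (1992) 741--755.

\bibitem{cw}
A.~Chateauneuf, P.~Wakker, From local to global additive representation, J. Math. Econom. 22 (1993) 523--545.

\bibitem{shalit}
O.~Shalit, Conjugacy of P-configurations and nonlinear solutions to a certain conditional Cauchy equation, arXiv:0804.4764.

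\bibitem{mz}
J.~Morawiec, T.~Z\"urcher, On a problem of Janusz Matkowski and Jacek Weso{\l}owski, arXiv:1703.08459.

\bibitem{ck}
K.~Culik II, J.~Karhum\"aki, Finite automata computing real functions, SIAM J. Comput. 23 (1994) 789--814.

\bibitem{kks}
J.~Kari, A.~Kazda, P.~Steinby, On continuous weighted finite automata, arXiv:0908.3784.

\bibitem{ss}
A.~Salomaa, M.~Soittola, Automata-Theoretic Aspects of Formal Power Series, Springer, New York, 1978.

\bibitem{kll}
D.~Kuske, J.~Liu, M.~Lohrey, The isomorphism problem on classes of automatic structures with transitive relations, Trans. Amer. Math. Soc. 365 (2013) 5103--5151.

\bibitem{kechris}
A.~S. Kechris, Classical Descriptive Set Theory, Springer, New York, 1995.

\bibitem{rogers}
H.~Rogers, Jr., Theory of Recursive Functions and Effective Computability, McGraw-Hill, New York, 1967.

\bibitem{mat}
Yu.~V. Matiyasevich, Hilbert's Tenth Problem, MIT Press, Cambridge, MA, 1993.

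\bibitem{tarski}
A.~Tarski, A Decision Method for Elementary Algebra and Geometry, 2nd ed., University of California Press, Berkeley, 1951.

\bibitem{trillas}
E.~Trillas, Sobre funciones de negaci\'on en la teor\'{\i}a de conjuntos difusos, Stochastica 3 (1979) 47--60.

\end{thebibliography}

\end{document}
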